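# A quadratic penalty does not enforce the no-slip condition in Navier–Stokes PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) impose boundary conditions through a mean squared error. We show that this is too weak for the Navier–Stokes equations, even in two dimensions and even when incompressibility is exact. In any bounded domain with a flat wall, in dimension two or three, we construct smooth divergence-free flows that start from rest. Their momentum residual tends to zero with all its derivatives, and their boundary values tend to zero in $L^q$ for every $q<11/5$. Yet their space-time $L^2$ norm tends to infinity. As a result, the PINN risk has minimizing sequences with unbounded error. On smooth domains, quartic penalties restore convergence.

## 1 Introduction

**Risk-consistency and convergence.** A PINN is trained by minimizing the squared residuals of a partial differential equation and of its boundary conditions (Raissi et al., 2019). Doumèche (2025, Chapter 2), in joint work with Biau and Boyer, proves that ridge-regularized PINNs asymptotically minimize the theoretical risk for all polynomial systems. The main nonlinear example there is the Navier–Stokes system on a bounded domain. Convergence to the solution is established only for linear systems, with an additional Sobolev penalty. The only example given of a divergent PDE solver is the degenerate equation $xu'=0$.

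**The boundary term.** For incompressible flows, attention usually goes to the interior constraints. The divergence can be set to zero by learning a stream function, and the momentum residual can be penalized in as strong a norm as desired. We ask what remains once this is done: *is a small mean squared error on the walls enough to keep the flow close to the solution?* For the linear Stokes system on a smooth domain, the answer is yes, by duality. One might expect the same for the planar Navier–Stokes system, which is globally well posed.

**Related work.** The error bounds we know of either concern linear equations (Zeinhofer et al., 2025) or require extra control of the network. The constants of De Ryck et al. (2024) depend on its $C^1$ norm. In dimension two, Biswas et al. (2022) measure the boundary error in $L^4(0,T;H^{1/2})$ and also penalize the $L^4(0,T;H^1)$ norm of the network. The theory of very weak solutions allows rough boundary data, but only in scaling-critical or stronger spaces (Farwig et al., 2006). The spurious minimizers of Doumèche (2025, Section 2.3) and Langer (2026) exploit the finite number of collocation points. Ours concern the theoretical risk.

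**Contributions.** We show that the answer is no, in dimensions two and three. The counterexample is a pair of vortices that runs along the wall and draws energy from a weak suction. The proof adapts the expansions of viscous vortices of Gallay (2011) and Gallay and Šverák (2024), and the classical suction boundary layer, analyzed by Temam and Wang (2002). Forces that are negligible in every norm appear in the controllability theorem of Coron et al. (2019), whose boundary controls are not small. To our knowledge, the pumping mechanism and its consequences are new.

**Overview.** Section 2 defines the risk, Section 3 states the negative results, and Section 4 gives a remedy. All proofs are in the appendices.

## 2 The framework

Let $d\in\{2,3\}$ and let $\Omega_1\subset\mathbb R^d$ be a bounded Lipschitz domain. Set $\Omega=\Omega_1\times]0,T[$ and $\Sigma=\partial\Omega_1\times]0,T[$. After normalizing the physical constants, the momentum operator is
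$$\mathscr F(u,p)=\partial_tu+u\cdot\nabla u-\Delta u+\nabla p.$$
The target $(u^\star,p^\star)\in C^\infty(\bar\Omega)$ satisfies $\mathscr F(u^\star,p^\star)=f^\star$ and $\operatorname{div}u^\star=0$. The theoretical risk of the PDE solver is
$$\mathscr R(u,p)=\|\mathscr F(u,p)-f^\star\|_{L^2(\Omega)}^2+\|\operatorname{div}u\|_{L^2(\Omega)}^2+\|(u-u^\star)(\cdot,0)\|_{L^2(\Omega_1)}^2+\|u-u^\star\|_{L^2(\Sigma)}^2 .$$
Positive weights on the four terms would change nothing below. We denote by $\mathrm{NN}_H$ the set of $\tanh$ networks with $H\geq2$ hidden layers.

**Definition 2.1 (Flat wall).** The domain $\Omega_1$ has a flat wall if its intersection with some ball $B$, centered on $\partial\Omega_1$, is a half-ball. The wall is the set $B\cap\partial\Omega_1$.

Polygons, boxes and cylinders have flat walls, and so do many smooth domains.

## 3 The boundary penalty can fail

We begin with a fluid at rest.

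**Theorem 3.1 (Large flows from vanishing boundary data).** *Assume that $\Omega_1$ has a flat wall. There exist $(u_k,p_k)\in C^\infty(\bar\Omega)$ such that*

1. *$\operatorname{div}u_k=0$ and $u_k(\cdot,0)=0$;*
2. *$\|\mathscr F(u_k,p_k)\|_{C^K(\Omega)}\to0$ for every $K\in\mathbb N$;*
3. *$\|u_k\|_{L^q(\Sigma)}\to0$ for every $1\le q<11/5$;*
4. *$\|u_k\|_{L^2(\Omega)}\to\infty$.*

Thus, measuring the interior or initial residuals in stronger Sobolev norms cannot repair the risk. The same flows can be grafted onto any solution that satisfies the no-slip condition on the wall.

**Corollary 3.2 (Divergent minimizing sequences).** *Assume that $u^\star$ vanishes on a flat wall of $\Omega_1$. There are networks $(u_k,p_k)\in\mathrm{NN}_H$ such that*
$$\mathscr R(u_k,p_k)\to0\qquad\text{and}\qquad\|u_k-u^\star\|_{L^2(\Omega)}\to\infty .$$
*If $\Omega_1$ is convex, $u_k$ can instead be taken to be the curl of a network, so that $\operatorname{div}u_k=0$ exactly.*

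**The mechanism.** The following outline is heuristic. Two vortices of opposite signs, with circulations of order $\Gamma\gg1$, travel along the wall. At time $t$, their viscous cores have radius $\sqrt t$, and their heights are of order $L\sqrt t$, with $L\gg1$. The fluid directly beneath them slips backward. Removing some of this fluid increases the momentum of the pair, and suction at speed $L/\sqrt t$ exactly compensates for the dissipation in the cores.

The slip velocity is far too large for the boundary penalty. However, if $\Gamma\ll L^4$, the same suction holds a thin boundary layer against the wall, across which the slip drops to zero. The penalty then sees only the suction. Over a time $\ell^2$,
$$\|u\|^2_{L^2(\Sigma)}\approx L^3\ell,\qquad\|u\|^2_{L^2(\Omega)}\approx\Gamma^2\ell^2 .$$
It remains to choose $L^3\ll1/\ell\ll\Gamma\ll L^4$.

## 4 Strong convergence with quartic penalties

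The next result shows that raising the exponent is enough to exclude this behavior. Its proof is a routine use of the duality method behind very weak solutions (Farwig et al., 2006).

**Proposition 4.1 (Error bound).** *Assume that $\partial\Omega_1$ is smooth. Let $(u,p)\in C^\infty(\bar\Omega)$ satisfy*
$$\eta:=\|u-u^\star\|_{L^4(\Sigma)}+\|\operatorname{div}u\|_{L^4(\Omega)}\le1.$$
*Then, for a constant $C$ depending only on $\Omega_1$, $T$ and $\|u^\star\|_\infty$,*
$$\|u-u^\star\|_{L^2(\Omega)}\le C\big(\|\mathscr F(u,p)-f^\star\|_{L^2(\Omega)}+\|(u-u^\star)(\cdot,0)\|_{L^2(\Omega_1)}+\eta\big).$$

No bound on the network is needed, and the quartic terms are sampled just like the quadratic ones.

## 5 Conclusion

For the Navier–Stokes system with walls, minimizing the standard PINN risk does not imply convergence, and the boundary term alone is enough to cause the failure. Several questions remain open. The critical boundary exponent lies in $[11/5,4]$, and we do not know its value. Our error concentrates near the wall and near the final time, and we have not produced a wrong flow that persists in the interior. Our momentum residual is negligible, but it is not zero. Finally, we exhibit bad minimizing sequences without claiming that a given training algorithm selects them.

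## A Notation

**Reduction to the plane.** Place the origin on the flat wall, and let $n$ be the inward normal. Fix $r_0>0$ such that $\Omega_1\cap B(0,4r_0)$ is a half-ball, and set $x_2=x\cdot n$.

- If $d=2$, then $x_1$ is the tangential coordinate and $\varrho=1$.
- If $d=3$, we use axisymmetric fields without swirl around $\mathbb Rn$. Then $x_1$ is the distance to the axis and $\varrho=x_1$.

Until the end of Appendix B, all differential operators are planar, and $y^\perp=(-y_2,y_1)$. Incompressibility reads $\operatorname{div}(\varrho u)=0$. With $\omega=\partial_1u_2-\partial_2u_1$, the curl of $\mathscr F(u,p)$ is
$$\partial_t\omega+\operatorname{div}(\omega u)-\operatorname{div}\big(\varrho^{-1}\nabla(\varrho\omega)\big).$$

**Parameters.** Fix $q\in[2,11/5[$ and set $\sigma=(11-5q)/4\in]0,1/4]$. For large $L$, let
$$\Gamma=L^{4-\sigma},\qquad\ell=L^{-4+2\sigma},\qquad X=L^{5/2}.$$
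Lemma B.1 will provide a speed $W$ of order $\Gamma/L$. Time ranges over $[L^{-90},\ell^2]$.

We write $A\lesssim B$, or $A=O(B)$, if $|A|\le C(\log L)^CB$ with $C$ independent of $L$. Such constants may depend on the number of derivatives and iteration steps. A quantity is *negligible* if it is $O(L^{-N})$ for every $N$.

**Self-similar variables.** Write
$$x=(r_0,0)+\sqrt t\,(2We_1+\xi),\qquad\tau=\log t,\qquad u=t^{-1/2}U(\xi,\tau),$$
and let $Z=\partial_1U_2-\partial_2U_1$. Note that $W\ell\to0$ and $X\ell\to0$. Set $a=\nabla_\xi\log\varrho$, so that $a=O(\ell)$ and $\nabla a=O(\ell^2)$ for $|\xi|\le4X$. Incompressibility becomes $\operatorname{div}U=-a\cdot U$. The curl of $\mathscr F$ becomes $t^{-2}\mathcal E(U)$, where
$$\mathcal E(U)=\partial_\tau Z-\Delta Z+\operatorname{div}\big(Z(U-We_1-\xi/2-a)\big).\tag{1}$$

**Vortices and sinks.** Let
$$K_0(y)=\frac{y^\perp}{2\pi|y|^2},\qquad S_0(y)=-\frac y{|y|^2}.$$
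We denote by $K(\xi,\xi')$ and $S(\xi,\xi')$ the rescaled velocities induced at $\xi$ by a unit vortex and a unit sink at $\xi'$. If $d=2$, these are $K_0(\xi-\xi')$ and $S_0(\xi-\xi')$.

If $d=3$, the vortex and the sink are circles. By the classical expansion of the complete elliptic integrals, each physical kernel then equals, near $(r_0,0)$,
$$A_1(x,x')\times(\text{planar kernel})+A_2(x,x')\log|x-x'|+A_3(x,x'),$$
where the $A_i$ are smooth and $A_1(x,x)=1$. This yields the first two properties below, which also hold for all $\tau$-derivatives. The third follows in the same way, since the kernels are smooth off the diagonal.

- **(K1)** For $|\xi|,|\xi'|\le4X$ and $|\xi-\xi'|\ge1$, the derivatives of order $i$ of $K-K_0$ and $S-S_0$ are $O(\ell|\xi-\xi'|^{-i})$.
- **(K2)** Consider densities supported in $|\xi|\le3L$ that, up to translation, are bounded in the Schwartz space $\mathcal S$. The kernel $K-K_0$ maps them to fields that are $O(\ell)$ on this ball, with all derivatives.
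- **(K3)** For $|\xi'|\le X$ and $x$ in a bounded set, the derivatives of order $i$ of $K$ and $S$ are $O(|\xi-\xi'|^{-1-i})$.

## B Some useful lemmas

For $z=(z^1,z^2)$, write $\bar z=(z^1,-z^2)$. Two point vortices at $z_1,z_2$, with circulations $\gamma_1,\gamma_2$ and opposite images at $\bar z_1,\bar z_2$, have velocities
$$v_j=\sum_{i\ne j}\gamma_iK_0(z_j-z_i)-\sum_i\gamma_iK_0(z_j-\bar z_i).$$
The suction is generated by sinks below the wall:
$$\mu=\alpha\,\delta_{-e_2}+\int_1^{X/L}s^{-1/2}\delta_{-se_2}\,ds,\qquad b=S_0*\mu .$$

**Lemma B.1 (A pair pumped by suction).** *Let $z_1=(0,1)$, $z_2=(\beta,2)$ and $\gamma_2=14$. For large $L$, there are $\beta,\gamma_1,W,\alpha$ such that*
$$\frac\Gamma L\,v_j+L\,b(z_j)=We_1+\frac L2z_j,\qquad j=1,2.\tag{2}$$
*As $L\to\infty$, one has $\beta\to0$, $\gamma_1\to-13$, $WL/\Gamma\to73/(12\pi)$ and $\alpha\to\alpha_0>0$.*

*Proof.* Multiply (2) by $L/\Gamma$, and note that $L^2/\Gamma\to0$. The identity $\sum_j\gamma_jv_j\cdot e_2=0$ always holds. We may therefore replace the vertical equation for $j=2$ by
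$$\sum_j\gamma_j\big(b(z_j)-z_j/2\big)\cdot e_2=0.\tag{3}$$

Consider the limit system. The remaining vertical equation is
$$v_1\cdot e_2=-\frac{14\beta}{2\pi}\Big(\frac1{1+\beta^2}-\frac1{9+\beta^2}\Big)=0,$$
which has the simple root $\beta=0$. The horizontal equations then read
$$\frac{\gamma_1}2+\frac{4\gamma_2}3=\frac{\gamma_2}4-\frac{2\gamma_1}3=2\pi\frac{WL}\Gamma .$$
They form an invertible linear system in $(\gamma_1,WL/\Gamma)$, whose solution is the stated one. Finally, (3) becomes
$$\frac{11}6\,\alpha+\int_1^\infty\frac{12-s}{(1+s)(2+s)}\,\frac{ds}{\sqrt s}=\frac{15}2 .$$
The integral is at most $11\log(3/2)<15/2$, so $\alpha_0>0$.

The Jacobian of the limit system is block triangular and invertible, and the systems converge in $C^1$ near this root. The implicit function theorem concludes the proof. ∎

Let $G(\zeta)=(4\pi)^{-1}e^{-|\zeta|^2/4}$, and define
$$\mathcal Lh=\Delta h+\tfrac12\operatorname{div}(\zeta h),\qquad\Lambda h=(K_0*G)\cdot\nabla h+(K_0*h)\cdot\nabla G .$$
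Then $\mathcal LG=0$. We decompose a scalar function as $R=\bar R+\tilde R$, where $\bar R$ is its average over circles centered at the origin.

Variants of the next lemma are standard (Gallay, 2011). We prove the version we need.

**Lemma B.2 (Linear problems).**

1. *The semigroup $(e^{s\mathcal L})_{s\ge0}$ is uniformly bounded on $\mathcal S$.*
2. *Every $R\in\mathcal S$ with $\bar R=0$ can be written as $\Lambda h+c\cdot\nabla G$, where $c\in\mathbb R^2$, $h\in\mathcal S$, $\bar h=0$ and $\int\zeta h=0$. The map $R\mapsto(h,c)$ is linear and continuous.*

*Proof.* The Fourier transform of $e^{s\mathcal L}h$ is $e^{-(1-e^{-s})|k|^2}\hat h(e^{-s/2}k)$, which gives the first claim.

For the second, taking $c=-\int\zeta R$ reduces us to the case $\int\zeta R=0$. Use polar coordinates $(\rho,\varphi)$ and let $\psi_0=\Delta^{-1}G$, so that $\psi_0'>0$ for $\rho>0$. Then
$$\Lambda h=\frac{\psi_0'}\rho\,\partial_\varphi\big(h+\kappa\Delta^{-1}h\big),\qquad\kappa=\frac{\rho^2/4}{e^{\rho^2/4}-1}.$$
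We must therefore solve $h+\kappa\Delta^{-1}h=F$, where $F=(\rho/\psi_0')\,\partial_\varphi^{-1}R\in\mathcal S$. With $h=F+\sqrt\kappa\,y$, this becomes
$$\big(I+\sqrt\kappa\,\Delta^{-1}\sqrt\kappa\big)y=-\sqrt\kappa\,\Delta^{-1}F.$$
On $L^2$ functions with zero circular averages, the operator on the left is a compact self-adjoint perturbation of the identity.

Its kernel consists of the functions $\sqrt\kappa\,\psi$, where $\psi$ decays and $\Delta\psi+\kappa\psi=0$. The functions $\partial_i\psi_0$ solve this equation. Write a nonzero angular mode of $\psi$ as $\psi_0'(\rho)\theta(\rho)e^{ik\varphi}$. An integration by parts gives
$$\int_0^\infty\rho\,(\psi_0')^2\Big(|\theta'|^2+\frac{k^2-1}{\rho^2}|\theta|^2\Big)d\rho=0,$$
so there are no other solutions.

The Fredholm condition is thus $\int F\,\nabla\psi_0=0$, which is equivalent to $\int\zeta R=0$. Elliptic regularity, applied to $h=F-\kappa\Delta^{-1}h$, gives $h\in\mathcal S$ with continuous dependence on $R$. Since $\Lambda\partial_iG=0$, adding multiples of the $\partial_iG$ cancels the first moments of $h$. ∎

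**The outer flow.** We need small additional sources to hold the vortices in place. The vectors $(S_0(z_1-z),S_0(z_2-z))$, for $z$ in a small disc around $-e_2$, span $\mathbb R^4$. Indeed, a linear relation would extend analytically in $z$, and would be incompatible with the poles at $z_1$ and $z_2$.

Hence, for $c=(c_1,c_2)\in\mathbb R^2\times\mathbb R^2$, there is a signed measure $\mu_c$ on four fixed points of this disc such that $S_0*\mu_c(z_j)=c_j$. It is linear in $c$, with bounds independent of $L$.

Let $\chi(\zeta)$ be a radial cutoff at scale $L$, equal to $1$ for $|\zeta|\le L/10$ and to $0$ for $|\zeta|\ge L/5$. Given profiles $w_j(\zeta,\tau)$ and a vector $c(\tau)$, define
$$U^o(\xi)=\Gamma\sum_j\gamma_j\int\big[K(\xi,\xi')-K(\xi,\bar\xi')\big](\chi w_j)(\xi'-Lz_j)\,d\xi'+\int S(\xi,Lz)\,(L^2\mu+L\mu_c)(dz).\tag{4}$$
In the half-plane $\xi_2\ge0$, this field is incompressible, and its vorticity is $\Gamma\sum_j\gamma_j(\chi w_j)(\xi-Lz_j)$.

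**Lemma B.3 (Viscous cores).** *For every $N$, there are $w_j=G+O(L^{-\sigma})$ and $c=O(L^{1-\sigma})$ such that $\mathcal E(U^o)=O(L^{-N})$ in $\xi_2\ge0$, with all derivatives.*

Here and in the proof, bounds include all $\tau$-derivatives. For profiles, they refer to every Schwartz seminorm. For velocity fields, they hold on $|\zeta|\le L/5$ for every derivative, up to a polynomial factor in $\zeta$.

*Proof.* We omit negligible terms, such as those caused by $\chi$.

**Step 1: The residual.** Near the $j$th core, set $\xi=Lz_j+\zeta$ and
$$V_j=U^o-We_1-Lz_j/2-a.$$
By (1), $\mathcal E(U^o)=\Gamma\gamma_jR_j$ there, where
$$R_j=(\partial_\tau-\mathcal L)w_j+\operatorname{div}(\chi w_jV_j).$$
Away from the cores, $\mathcal E(U^o)=0$.

Throughout the iteration, we keep $c=O(L^{2-\sigma})$ and $w_j=G+r_j+\tilde w_j$, where

- $r_j=O(L^{-\sigma})$ is radial and has zero integral;
- $\tilde w_j=O(L^{-2})$ has zero circular averages and zero first moments.

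In particular, $\int R_j=0$.

Expand the nonsingular planar kernels in (4) to second order. The constant terms cancel by (2), except for $c_j$. The Taylor remainders are $O(\Gamma/L^3)$. By (K1) and (K2), the corrections for $d=3$ are $O(\Gamma\ell)=O(L^\sigma)$. Thus
$$V_j=\Gamma\gamma_jK_0*w_j+c_j+M_j\zeta+O(L^{1-\sigma}),\tag{5}$$
for a matrix $M_j=O(L^{2-\sigma})$.

Similarly, suppose that we add $c'$ to $c$, and add to each $w_j$ a profile $h_j=O(A)$ with vanishing moments of orders zero and one. Then $V_j$ changes by
$$V_j'=\Gamma\gamma_jK_0*h_j+c_j'+O\big(AL^{1-\sigma}+|c'|/L\big).\tag{6}$$

**Step 2: Two cancellations.** Let $r$ be a radial profile.

(a) The function $\operatorname{div}(h\,K_0*r)$ is a radial multiple of $\partial_\varphi h$. It has zero circular averages, and it vanishes if $h$ is radial.

(b) The circular average of $\operatorname{div}(rV)$ is
$$\frac1{2\pi\rho}\,\partial_\rho\Big(r\int_{|\zeta|\le\rho}\operatorname{div}V\Big).$$
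Its size is therefore at most the product of the sizes of $r$ and $\overline{\operatorname{div}V}$.

Now $\operatorname{div}V_j=-a\cdot U^o-\operatorname{div}a$, the field $a$ is constant up to $O(\ell^2)$, and
$$U^o=\Gamma\gamma_jK_0*(G+r_j)+O(\Gamma/L).$$
Both components of $K_0*(G+r_j)$ have zero circular averages. Hence
$$\overline{\operatorname{div}V_j}=O(\ell\Gamma/L)=O(L^{\sigma-1}).\tag{7}$$

**Step 3: Iteration.** For $e\le1$, let $\mathcal H(e)$ be the statement
$$\bar R_j=O(eL^{-\sigma}),\qquad\tilde R_j=O(eL^{2-\sigma}),\qquad j=1,2.$$
By (5), (7) and Step 2, the choice $w_j=G$, $c=0$ satisfies $\mathcal H(1)$. We show that two corrections turn $\mathcal H(e)$ into $\mathcal H(eL^{-\sigma})$. Each correction adds to $R_j$ the quantity
$$(\partial_\tau-\mathcal L)h_j+\operatorname{div}\big(h_j(V_j+V_j')\big)+\operatorname{div}(w_jV_j').\tag{8}$$

*Nonradial correction.* By Lemma B.2, we can solve
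$$\Gamma\gamma_j\Lambda h_j+c_j'\cdot\nabla G=-\tilde R_j,$$
with $h_j=O(eL^{-2})$ and $c'=O(eL^{2-\sigma})$. By (5) and (6), the quantity (8) equals $-\tilde R_j+O(eL^{-\sigma})$, plus the three terms
$$\Gamma\gamma_j\operatorname{div}(h_jK_0*r_j),\qquad\operatorname{div}(r_jV_j'),\qquad\operatorname{div}\big(G\,(V_j'-\Gamma\gamma_jK_0*h_j-c_j')\big).$$
These terms are $O(eL^{2-2\sigma})$. The first has zero circular averages by (a). The averages of the other two are $O(eL^{-\sigma})$ by (b), because $\operatorname{div}V_j'=O(\ell eL^{2-\sigma})$. After this correction,
$$\bar R_j=O(eL^{-\sigma}),\qquad\tilde R_j=O(eL^{2-2\sigma}).$$

*Radial correction.* Take $c'=0$ and solve $(\partial_\tau-\mathcal L)h_j=-\bar R_j$ with zero initial value. The $\tau$-interval has length $O(\log L)$. By Lemma B.2, $h_j=O(A)$ with $A=eL^{-\sigma}$. Moreover, $h_j$ is radial with zero integral.

By (a), (5) and (6), the last two terms of (8) are $O(AL^{2-\sigma})$. The argument for (7) also gives $\overline{\operatorname{div}V_j'}=O(AL^{\sigma-1})$. By (b), the circular averages of
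$$\operatorname{div}\big(h_j(V_j+V_j')\big)\quad\text{and}\quad\operatorname{div}\big((G+r_j)V_j'\big)$$
are therefore $O(AL^{\sigma-1})$. By (a) and (6), that of $\operatorname{div}(\tilde w_jV_j')$ is $O(AL^{-1-\sigma})$. This proves $\mathcal H(eL^{-\sigma})$.

Both corrections preserve the conditions of Step 1. Finitely many iterations give $R_j=O(L^{-N-4})$.

**Step 4: The size of $c$.** We have $\int w_j=1$, $\int\zeta w_j=0$ and $\int w_j\,K_0*w_j=0$. By (5),
$$\int\zeta R_j=-\int\chi w_jV_j=-c_j+O(L^{1-\sigma}).$$
Hence $c=O(L^{1-\sigma})$. ∎

We now cancel the slip. Define the local length and suction scales
$$\lambda=(L^2+\xi_1^2)^{1/2},\qquad m=L^{3/2}\lambda^{-1/2}.$$

**Lemma B.4 (Suction layer).** *For every $N$, there is an incompressible field $U$ on $\xi_2\ge0$ with the following properties.*

1. *$U=U^o$ outside $\{|\xi_1|\le2X,\ \xi_2\le2\}$.*
2. *$\mathcal E(U)=O(L^{-N})$, with all derivatives.*
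3. *$|U|\lesssim\Gamma$ everywhere, and $|U|\lesssim m$ on $\xi_2=0$.*

*Proof.* **Step 1: The outer flow near the wall.** The sinks have total mass $O(L^{11/4})$, and each vortex is paired with an opposite image. By (K3),
$$|U^o|\lesssim\frac{\Gamma L}{|\xi|^2}+\frac{L^{11/4}}{|\xi|}\lesssim L^{3/2}|\xi|^{-1/2}\tag{9}$$
for $|\xi|\ge2X$, and also for $|\xi|\ge X$ when $\xi_2\ge0$.

Now let $|\xi_1|\le2X$. For $0\le\xi_2\le3$, the spatial derivatives of order $i$ of $U^o$ are $O(W\lambda^{-i})$, as are their $\tau$-derivatives.

Set $g=-U_2^o(\xi_1,0,\tau)$. By symmetry, the vortices and their images do not contribute to $g$. With $z=\xi_1/L$, the planar contribution of $\mu$ is
$$L\Big(\frac\alpha{1+z^2}+\int_1^{X/L}\frac{\sqrt s}{z^2+s^2}\,ds\Big).$$
Since $\alpha>0$, this lies between two positive multiples of $m$. The contribution of $\mu_c$ is $O(L^{-\sigma}m)$. The correction for $d=3$ is $O(L^{11/4}\ell)$, while $m\ge L^{1/4}/2$.

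Therefore $C^{-1}m\le g\le Cm$. Differentiating the same formulas gives $(\lambda\partial_1)^i\partial_\tau^jg=O(m)$.

**Step 2: A class of layers.** We say that $\Psi$ has order $k$ if
$$\Psi=\frac Wm\,\Phi(\xi_1,\tau,g\xi_2),$$
where $\Phi$ vanishes for $|\xi_1|\ge2X$, and every $(\lambda\partial_1)^i\partial_\tau^j\Phi$ is $O(L^{-k\sigma})$ in the Schwartz space of the variable $Y=g\xi_2\ge0$. On such functions:

- $\partial_2$ costs a factor $m$, and $\partial_1$ a factor $1/\lambda$;
- multiplication by $\xi_2$ costs a factor $1/m$;
- $\partial_\tau$ and $\xi\cdot\nabla$ cost a factor $1$.

Let $U=U^o+\varrho^{-1}\nabla^\perp\Psi$. This field is incompressible. Its vorticity near the wall is $Z=\operatorname{div}(\varrho^{-1}\nabla\Psi)$, and we write
$$\mathcal E(U)=-\varrho^{-1}(\partial_2^4+g\partial_2^3)\Psi+\mathcal N(\Psi).$$
We use this identity only for $\xi_2\le2$. We may therefore smoothly truncate $U^o-U^o|_{\xi_2=0}$ beyond that height in the definition of $\mathcal N$.

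If $\Psi$ has order $0$, then $U_1-W$ has size $W$ and $U_2+g$ has size $W/(\lambda m)$, up to polynomials in $Y$. Relative to the principal part, the terms of $\mathcal N$ thus carry one of the factors
$$\frac W{\lambda m^2}=\frac W{L^3}\lesssim L^{-\sigma},\qquad\frac1{m^2}\lesssim L^{-1/2}.$$
The first comes from advection. The second bounds the terms from $\partial_\tau$, $\xi\cdot\nabla$, $a$ and horizontal diffusion.

Hence $m^{-4}\mathcal N(\Psi)$ has order $1$. Since $\mathcal N$ is a sum of linear and quadratic terms, an increment of order $k$ in $\Psi$ changes $m^{-4}\mathcal N(\Psi)$ by a function of order $k+1$.

**Step 3: Iteration.** Let $\chi_1(\xi_1)$ be a cutoff at scale $X$, equal to $1$ for $|\xi_1|\le X$ and to $0$ for $|\xi_1|\ge2X$. Start from
$$\Psi_0=-\varrho\,\chi_1\,U_1^o(\xi_1,0,\tau)\,g^{-1}e^{-g\xi_2}.$$
This function has order $0$, it is annihilated by $\partial_2^4+g\partial_2^3$, and it cancels the slip for $|\xi_1|\le X$.

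For a Schwartz function $F$ on the half-line, let $F_3$ be its third antiderivative that vanishes at infinity. Then
$$\Phi(Y)=F_3(0)e^{-Y}+\int_0^Ye^{Y'-Y}F_3(Y')\,dY'$$
is Schwartz and satisfies $\Phi''''+\Phi'''=F$ and $\Phi'(0)=0$.

Thus, if $m^{-4}\mathcal E$ has order $k$, a correction of order $k$ raises it to order $k+1$ without changing $U_1$ on the wall. We iterate finitely many times and then cut off $\Psi$ in $1\le\xi_2\le2$. The cutoff error is negligible, since $Y\ge L^{1/4}/C$ there.

On the wall, for $|\xi_1|\le 2X$,
$$U_1=(1-\chi_1)U_1^o,\qquad U_2=-g+O\big(W/(\lambda m)\big).$$
Together with (9), this gives $|U|\lesssim m$ on the whole wall. The bound $|U|\lesssim\Gamma$ follows from (4) and from the fact that $\Psi$ has order $0$. ∎

## C Proofs of Section 3

### Proof of Theorem 3.1

By a diagonal argument, it suffices to treat a fixed $q\in[2,11/5[$ and a fixed order $K$. We construct the flow on the time interval $[0,\ell^2]$.

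**Step 1: Force and pressure.** Let $u=t^{-1/2}U$, with $U$ from Lemma B.4. Formula (4) extends $u$ smoothly to the set
$$D=\{x\cdot n\ge0\}\cup\{|x|\ge2r_0\},$$
which contains $\bar\Omega_1$. Define
$$f=e_1\int_{x_2}^\infty t^{-2}\mathcal E(U)\,dx_2'$$
above the wall, and $f=0$ in the rest of $D$. This field is supported in $|\xi_1|\le2X$, $\xi_2\le3L$. Since $t\ge L^{-90}$, taking $N$ large gives $\|f\|_{C^K}\lesssim L^{-M}$ for any prescribed $M$.

The field $\mathscr F(u,0)-f$ is curl-free on $D$. If $d=3$, the set $D$ is simply connected. If $d=2$, the vortices and their images have zero total circulation. Hence $u$ is the gradient of a single-valued harmonic function outside $B(0,2r_0)$, and $\mathscr F(u,0)$ is a gradient there too. In both cases, there is a smooth $p$ such that $\mathscr F(u,p)=f$ on $D$.

**Step 2: Starting from rest.** We let the vortices be born just outside the domain. Set $t_0=L^{-40}$. Let $\delta(t)=t_0\theta(t/t_0)$, where $\theta\ge0$ is smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty[$. For $x\in\bar\Omega_1$, define
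$$\hat u(x,t)=u(x+\delta(t)n,t)-\delta'(t)n .$$
This is a change to an accelerated frame. After adding $\delta''\,x\cdot n$ to the pressure, the residual is $f(x+\delta(t)n,t)$. It tends to zero in $C^K$ if $M$ is large.

For $t\le2L^{-90}$, one has $3L\sqrt t<t_0/2$, so the vorticity and the force lie outside $\Omega_1$. As in Step 1, $\hat u$ is then the gradient of a harmonic function. Any time-dependent multiple of such a field solves the unforced equations exactly.

We may therefore multiply $\hat u$ by a smooth function of time that vanishes near $[0,L^{-90}]$ and equals $1$ for $t\ge2L^{-90}$. Keeping the same name for the result, we obtain properties 1 and 2.

**Step 3: Boundary values.** For $t\ge t_0$, Lemma B.4 gives
$$\int|U(\xi_1,0)|^q\,d\xi_1\lesssim L^{q+1}$$
on the flat wall. The corresponding part of $\|\hat u\|^q_{L^q(\Sigma)}$ is thus
$$\lesssim L^{q+1}\int_0^{\ell^2}t^{(1-q)/2}\,dt\lesssim L^{q+1}\ell^{3-q}\le L^{5q-11+2\sigma}=L^{-2\sigma}.$$

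For $t\le t_0$, the wall is a horizontal line in $\xi_2\ge0$. By (9) and $|U|\lesssim\Gamma$, the integral of $|U|^q$ over it is $O(L^{12})$. Since $\delta'$ is bounded, these times contribute
$$O\big(L^{12}t_0^{2/5}+t_0\big)=O(L^{-4}).$$

Finally, by (K3), $|\hat u|+|\nabla\hat u|\lesssim L^3$ outside $B(0,4r_0)$. On the rest of $\partial\Omega_1$, (9) gives the more precise bound $|\hat u|\lesssim L^{3/2}t^{-1/4}$. This part contributes
$$O\big(L^{3q/2}\ell^{2-q/2}\big)=O\big(L^{q+1}\ell^{3-q}\big).$$
Hence $\|\hat u\|^q_{L^q(\Sigma)}\lesssim L^{-2\sigma}\to0$.

**Step 4: Energy.** On the unit disc around the first core, $U=\Gamma\gamma_1K_0*G+o(\Gamma)$. The planar $L^2$ norm is invariant under the change of variables. Therefore
$$\int_{t_0}^{\ell^2}\|\hat u(\cdot,t)\|^2_{L^2(\Omega_1)}\,dt\ge C^{-1}\Gamma^2\ell^2=C^{-1}L^{2\sigma}\to\infty .$$
It remains to shift the time interval to $[T-\ell^2,T]$ and to extend $\hat u$ by zero. ∎

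### Proof of Corollary 3.2

We first remove $u^\star$ from a small region. Since $u^\star(0,t)=0$, the Poincaré formula provides a smooth stream function, or vector potential, $A=O(|x|^2)$ for $u^\star$ in the half-ball.

Fix a small $r>0$. Let $\phi$ be a cutoff equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $\vartheta(t)$ rise from $0$ to $1$ on $[T-2r^2,T-r^2]$, with $|\vartheta'|\le Cr^{-2}$. Set
$$\bar u=u^\star-\vartheta(t)\operatorname{curl}\big(\phi(x/r)A\big).$$
This field is divergence-free and differs from $u^\star$ by at most $Cr$. Its residual is at most $C/r$, on a set of measure at most $Cr^{d+2}$. Hence $\mathscr R(\bar u,p^\star)\to0$ as $r\to0$.

Now take $\hat u$ from the previous proof, with $r_0=r/4$ and $L$ large. The interaction term $\bar u\cdot\nabla\hat u+\hat u\cdot\nabla\bar u$ vanishes in $B(0,r)$. By Step 3 above, its squared $L^2$ norm is $O(L^6\ell^2)$, which tends to zero.

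Letting $L\to\infty$ and then $r\to0$, we obtain smooth divergence-free fields $\bar u+\hat u$ whose risk tends to zero and whose error tends to infinity.

For every $K$, the class $\mathrm{NN}_H$ is dense in $C^\infty(\bar\Omega)$ for the $C^K$ norm (Doumèche, 2025, Proposition 2.2.3). Both the risk and the error are continuous for the $C^2$ norm, which gives the first claim. If $\Omega_1$ is convex, $\bar u+\hat u$ has a smooth stream function or vector potential on $\bar\Omega$. Approximating it in $C^3$ gives the second claim. ∎

## D Proof of Proposition 4.1

Let $e=u-u^\star$ and $f=\mathscr F(u,p)-f^\star$. Let $w$ solve the linear Stokes system with force $\partial_te-\Delta e$, zero boundary values, and the Leray projection of $e(\cdot,0)$ as initial value. Set $y=e-w$. We write $L^sL^r$ for $L^s(0,T;L^r(\Omega_1))$.

**Step 1: Duality.** For $F\in C_c^\infty(\Omega)$, solve
$$-\partial_t\varphi-\Delta\varphi+\nabla\pi=F,\qquad\operatorname{div}\varphi=0,\qquad\varphi|_\Sigma=0,\qquad\varphi(\cdot,T)=0,$$
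with $\pi$ of zero mean. If $\nu$ is the outward normal, an integration by parts gives
$$\int_\Omega y\cdot F=-\int_\Sigma e\cdot(\partial_\nu\varphi-\pi\nu)-\int_\Omega\pi\operatorname{div}u .$$

By maximal regularity for the Stokes system on a smooth bounded domain (Giga and Sohr, 1991), the norms of $\nabla\varphi$ and $\pi$ in $L^{4/3}(0,T;W^{1,6/5})$ are at most $C\|F\|_{L^{4/3}L^{6/5}}$. For $d\le3$, the space $W^{1,6/5}(\Omega_1)$ embeds into $L^{4/3}(\Omega_1)$ and has traces in $L^{4/3}(\partial\Omega_1)$. Therefore $\|y\|_{L^4L^6}\le C\eta$.

**Step 2: Energy estimate.** Let $v=u^\star+y$, so that $u=v+w$. Testing the equation for $w$ against $w$ gives
$$\frac12\frac d{dt}\|w\|_2^2+\|\nabla w\|_2^2=\int(f+u\operatorname{div}u)\cdot w+\int(u\otimes u-u^\star\otimes u^\star):\nabla w .$$

The term that is cubic in $w$ vanishes. By the Gagliardo–Nirenberg and Poincaré inequalities, the quadratic terms are at most
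$$C\big(\|v\|_6+\|\operatorname{div}u\|_2\big)\|w\|_2^{1/2}\|\nabla w\|_2^{3/2}.$$
The linear terms involve $f$, $v\operatorname{div}u$ and $v\otimes v-u^\star\otimes u^\star$. The last two have $L^2(\Omega)$ norm at most $C\eta$.

Since $\int_0^T(\|v\|_6^4+\|\operatorname{div}u\|_2^4)\,dt\le C$, the inequalities of Young and Grönwall yield
$$\sup_t\|w(\cdot,t)\|_2\le C\big(\|f\|_{L^2(\Omega)}+\|e(\cdot,0)\|_2+\eta\big).$$
Together with Step 1, this proves the proposition. ∎
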